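# Exact Worst-Case Thresholds and Vanishing Coverage for Confidence Intervals from Shifted Sobol' and Lattice Sequences

Claude

*Autonomous unpublished manuscript*

A randomized quasi-Monte Carlo confidence interval uses $r$ independent randomizations of $m$ points. For a budget $n=mr$ split as $m\approx n^c$ with $0<c<1$, Nakayama and Tuffin gave upper bounds on $c$ that ensure a central limit theorem, and often smaller ones that ensure an asymptotically valid interval. They left open whether these can be relaxed. We settle this for digitally shifted Sobol' and Faure sequences and randomly shifted good lattice sequences, with $m=b^k$ a power of the base. For each of their four integrand classes, with a prescribed variance exponent, their central limit bound is the exact worst-case threshold for both properties. At or above it, a suitable integrand makes the coverage tend to zero along any prescribed set of $k$ with unbounded gaps, including sets of density one. No other sets are possible when the critical value exceeds one: for these methods, and also for scrambled digital sequences, no square-integrable integrand has vanishing coverage along a set with bounded gaps. This follows from a finite-sample inequality between coverage and median error. We also find the exact error distribution of digitally shifted Sobol' points for the indicator of $\{u_1+u_2\le1\}$, where the central limit theorem holds if and only if $c<2/3$.

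CCS Concepts: • **Mathematics of computing → Numerical analysis**; **Probabilistic algorithms**.

Additional Key Words and Phrases: randomized quasi-Monte Carlo, confidence intervals, coverage, lower bounds, self-normalized sums

## 1 INTRODUCTION

A simulation estimate of an integral is most useful when it comes with a measure of its error. Monte Carlo (MC) supplies one through a central limit theorem (CLT) and the resulting confidence interval (CI). Randomized quasi-Monte Carlo (RQMC) seeks the same for low-discrepancy sequences, by averaging $r$ independent randomizations of $m$ points. Accuracy favors a large $m$, whereas the normal approximation favors a large $r$.

Holding $r$ fixed gives a Gaussian limit for some nested scrambles [14], but generally not for shifted lattices [11]. Nakayama and Tuffin [15] therefore let both parameters grow. For $(m,r)=(n^c,n^{1-c})$, they derive upper bounds on $c$ that give a CLT, and further bounds that give an *asymptotically valid CI* (AVCI). The bounds depend on the class of the integrand and on the rate at which the variance decreases. Their experiments suggest that the bounds may be conservative, and their concluding section raises the problem of weakening them.

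Related evidence points in both directions. Student's interval was very reliable in the large study [12]. For linear scrambling and smooth integrands, the skewness grows at most slowly [19], but the kurtosis diverges, which limits the use of Lyapounov's condition [17, 19]. Other intervals have guarantees under known bounds on the integrand [10] or strong smoothness conditions [18]. The theorem of Bahadur and Savage [1] rules out useful intervals that are valid uniformly over large classes, but its unfavorable distribution changes with the sample size. To our knowledge, no published result shows that the bounds of [15] are needed for valid coverage of a *fixed* integrand.

We determine how far those bounds can be improved and what can happen beyond them. Take $m=b^k$, and consider digitally shifted Sobol' or Faure sequences, or randomly shifted good lattice sequences (defined in Section 2).

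- The four CLT bounds of [15] cannot be improved, even to include their endpoints. The AVCI bounds can be raised to the CLT bounds and no further.
- At or above the threshold, the coverage for a fixed integrand can tend to zero along any set of $k$ with unbounded gaps.
- For critical values above one, it cannot tend to zero along a set with bounded gaps. This part also holds for scrambled digital sequences and needs no smoothness or symmetry.

Section 2 fixes the notation and assumptions. Section 3 gives the exact thresholds, and Section 4 gives the lower bounds on coverage. Section 5 treats two elementary integrands, and Section 6 concludes. All proofs are in Appendix A.

## 2 NOTATION/FRAMEWORK

We estimate $\mu=\int_{[0,1]^s}h(u)\,\mathrm du$ for $h\in\mathcal L^2$. Write $\langle x\rangle$ for the fractional part of $x$, $\mathcal I(\cdot)$ for an indicator, and $\Rightarrow$ for convergence in distribution. The notation $O_P(1)$ means bounded in probability, and $\Phi$ is the standard normal distribution function.

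### 2.1 Randomized Quasi-Monte Carlo

Let $(U'_i)_{i\ge1}$ be a randomized sequence, each point of which is uniform on $[0,1]^s$. Put
$$A_m=\frac1m\sum_{i=1}^m h(U_i'),\qquad \sigma_m^2=\operatorname{Var}[A_m].$$
Let $\widehat\mu_{m,r}$ and $\widehat\sigma^2_{m,r}$ be the sample mean and unbiased sample variance of $r\ge2$ independent copies of $A_m$. The CI with critical value $z>0$ has coverage
$$C(m,r;z)=\mathbb P\left(|\widehat\mu_{m,r}-\mu|\le z\,\widehat\sigma_{m,r}/\sqrt r\right).$$

Fix an integer base $b\ge2$ and let $m_k=b^k$. An *allocation* is a sequence of integers $r_k\ge2$, and its budget is $n_k=m_kr_k$. Write $Y_k=A_{m_k}-\mu$ and $C_k(z)=C(m_k,r_k;z)$. The CLT and AVCI properties are, as $k\to\infty$,
$$\frac{\widehat\mu_{m_k,r_k}-\mu}{\sigma_{m_k}/\sqrt{r_k}}\Rightarrow\mathcal N(0,1),\tag{1}$$
$$C_k(z)\to2\Phi(z)-1\quad\text{for every }z>0.\tag{2}$$

### 2.2 Assumptions

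Our first assumption is the polynomial allocation of [15], taken along powers of the base.

Assumption 1. *The sequence $r_k$ is nondecreasing and $r_k=\Theta(m_k^{(1-c)/c})$ for some $c\in(0,1)$. Thus $m_k=\Theta(n_k^c)$.*

The other three concern the RQMC method.

Assumption 2. *For every $h$ and all integers $k,a\ge0$, the average of $h(U_i')$ over $ab^k<i\le(a+1)b^k$ has the same distribution as $A_{b^k}$.*

Assumption 3. *Let $U$ be the first coordinate of $U_1'$. For every $k\ge0$, the first coordinates of $U'_1,\dots,U'_{b^k}$ almost surely form the grid $\{(a+\langle b^kU\rangle)/b^k:0\le a<b^k\}$.*

Assumption 4. *There are constants $w_0,w_1$ such that, for $k\geq1$, the star-discrepancy of the first $m_k$ randomized points is almost surely at most $w_0k^{w_1}/m_k$.*

In a lattice sequence, each block in Assumption 2 is a translate of the first block, and a random shift absorbs the translation. In a digital sequence the blocks are digital translates. These are absorbed by a digital shift, with or without a linear scramble, and by nested uniform scrambling. So all of these methods satisfy Assumption 2.

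Assumption 3 holds for a random or digital shift of any sequence whose first coordinate is the base-$b$ van der Corput sequence. This includes the Sobol', Faure and Halton sequences.

Hence digitally shifted Sobol' and Faure sequences satisfy Assumptions 2–4. So do randomly shifted *good lattice sequences*, by which we mean lattice sequences that have first generator component 1 and obey Assumption 4; see [9].

As in [15], define the exponent
$$\alpha_*=-\lim_{k\to\infty}\frac{\ln\sigma_{m_k}}{\ln m_k}\tag{3}$$
when the limit exists. Let $\mathcal H$ be one of four classes: BVHK (bounded Hardy–Krause variation), $\mathcal L^\infty$, $\mathcal L^q$ with $2<q<\infty$, or $\mathcal L^2$. We call $\alpha$ *admissible* if $\alpha>1/2$, and we further require $\alpha>1$ when $\mathcal H=\mathrm{BVHK}$. For BVHK with $\alpha_*=1$, every $c<1$ is already allowed in [15], and Section 5.2 returns to that case.

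Table 1 defines $\beta_{\mathcal H}$ and $c_{\mathcal H}=1/(1+\beta_{\mathcal H})$. The sufficient condition for a CLT in [15] is $c<c_{\mathcal H}$.

| $\mathcal H$ | $\beta_{\mathcal H}$ | $c_{\mathcal H}$ | AVCI bound on $c$ in [15] |
|---|---|---|---|
| BVHK | $2\alpha-2$ | $\frac1{2\alpha-1}$ | $\frac1{4\alpha-3}$ |
| $\mathcal L^\infty$ | $2\alpha$ | $\frac1{2\alpha+1}$ | $\frac1{4\alpha+1}$ |
| $\mathcal L^q$ | $\frac{2\alpha q}{q-2}$ | $\frac{q-2}{2\alpha q+q-2}$ | $\frac1{4\alpha+1}$ if $q\ge4$; otherwise fixed $m$ |
| $\mathcal L^2$ | $\infty$ | $0$ | fixed $m$ |

Table 1. Thresholds when $\alpha_*=\alpha$. Under Assumptions 1, 3 and 4, Section 3 shows that $c_{\mathcal H}$ is exact for both the CLT and AVCI.

The *gaps* of an infinite set $\mathcal K\subset\mathbb N$ are the differences between its consecutive elements. A set with unbounded gaps can have density one, as does $\mathbb N\setminus\bigcup_i[2^i,2^i+i]$.

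## 3 EXACT CONDITIONS FOR A CLT AND A VALID INTERVAL

We begin with sufficiency. The CLT part of the next statement is due to [15]. The consistency of the sample variance under Lindeberg's condition is classical and goes back to Raikov; see [6, §28].

Proposition 3.1. *Suppose that $r_k\to\infty$, that $\sigma_{m_k}>0$ for large $k$, and that*
$$\sigma_{m_k}^{-2}\,\mathbb E\left[Y_k^2\,\mathcal I\left(|Y_k|>t\sqrt{r_k}\,\sigma_{m_k}\right)\right]\to0\quad\text{for every }t>0.\tag{4}$$
*Then* (1) *and* (2) *hold. In particular, they hold under Assumptions 1 and 4 if $h\in\mathcal H$ has admissible exponent $\alpha_*=\alpha$ and $c<c_{\mathcal H}$.*

The next theorem gives the converse. Under Assumption 1, its growth condition on $r_k$ is the same as $c\ge c_{\mathcal H}$.

Theorem 3.2. *Suppose that Assumption 3 holds. Fix a class $\mathcal H$, an admissible $\alpha$, and an infinite set $\mathcal K\subset\mathbb N$ with unbounded gaps. There is an $h\in\mathcal H$ with $\alpha_*=\alpha$ that has the following properties for every allocation with $r_k\to\infty$ and $r_k=O(m_k^\beta)$ for some finite $\beta\le\beta_{\mathcal H}$.*

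*(i) The left side of* (1) *tends to $0$ in probability as $k\to\infty$.*

*(ii) For every $z>0$, $C_k(z)\to0$ as $k\to\infty$ in $\mathcal K$.*

*The integrand depends only on $u_1$, and it is continuous if $\mathcal H$ is* BVHK *or $\mathcal L^\infty$. If $\alpha\le1$ and Assumption 2 also holds, then $-\ln\sigma_m/\ln m\to\alpha$ as $m\to\infty$ through all integers.*

The restriction $\alpha\le1$ in the last claim is unavoidable, because $h(U'_{m+1})=(m+1)A_{m+1}-mA_m$; see [16].

Thus, in the worst case over $\mathcal L^2$, no polynomial growth of $m$ is safe, however large $\alpha_*$ is. In general, the root-mean-square error (RMSE) is $n_k^{-v+o(1)}$ with $v=c(\alpha_*-\frac12)+\frac12$. For BVHK the threshold corresponds to $v=1$. So for $\alpha_*>1$, every polynomial allocation that reaches RMSE exponent 1 has vanishing coverage along $\mathcal K$ for some integrand in that class.

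The integrand is a sum of two parts. The first consists of spikes that determine the variance but are too rare to be sampled. The second has an error with mean zero, yet its sample mean is typically negative and far larger than the estimated standard error. Two familiar ideas enter here: building a function from layers acting at separate scales, as in ergodic theory [3], and using tails of index one to displace a self-normalized sum [13].

## 4 LOWER BOUNDS ON COVERAGE

Theorem 3.2 leaves out a sparse set of sample sizes. We now show that some such set must be left out. Define the median absolute error
$$M(m,r)=\inf\{x:\mathbb P(|\widehat\mu_{m,r}-\mu|\le x)\ge1/2\}.$$

Theorem 4.1. *For each $z>1$ there is a $\delta\in(0,1)$, depending only on $z$, with the following property. Suppose that Assumption 2 holds and $h\in\mathcal L^2$. Let $k'\ge k\ge0$ and $r'\ge r\ge2$, and put $n=b^kr$ and $n'=b^{k'}r'$. Then*
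$$C(b^k,r;z)\le\delta\,\frac{n}{n'}\qquad\text{implies}\qquad M(b^{k'},r')\ge\delta\,M(b^k,r)>0.\tag{5}$$

In words, very low coverage forces the error to persist through a long increase of the budget. The order $n/n'$ is the best possible. Under Assumption 3, take $h(u)=\mathcal I(u_1<b^{-k'})$ and $r=r'=2$. Then $M(b^{k'},2)=0$, while the interval at level $k$ can cover only if some point hits the support of $h$. That has probability at most $2n/n'$.

An error that decreases polynomially cannot persist at every scale. To use this, suppose that for constants $R\ge1$ and $\rho>0$,
$$1\le r_{k+1}/r_k\le R\ \text{ for all }k,\qquad \sigma_{m_k}/\sqrt{r_k}=O(m_k^{-\rho}).\tag{6}$$
Since $\sigma_m\le\sigma_1$, Assumption 1 implies (6) for every $h\in\mathcal L^2$. Condition (6) also allows a fixed number of randomizations whenever $\alpha_*>0$.

Corollary 1. *Suppose that Assumption 2 and* (6) *hold, and let $z>1$. Take $\delta$ from Theorem 4.1 and an integer $d$ with $b^{-\rho d}<\delta$. If $\mathcal K$ is infinite with gaps at most $G$, then*
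$$\limsup_{k\to\infty,\ k\in\mathcal K}C_k(z)\ge\delta\,(bR)^{-(d+G)}>0.\tag{7}$$

Together with Section 3, this characterizes vanishing coverage.

Corollary 2. *Suppose that Assumptions 1–4 hold. Fix $z>1$, a class $\mathcal H$, an admissible $\alpha$, and an infinite set $\mathcal K\subset\mathbb N$. There exists $h\in\mathcal H$ with $\alpha_*=\alpha$ and $C_k(z)\to0$ along $\mathcal K$ if and only if*
$$c\ge c_{\mathcal H}\quad\text{and}\quad\mathcal K\text{ has unbounded gaps.}$$

For $\mathcal K=\mathbb N$ and large critical values, we can replace (7) by a bound that approaches one.

Theorem 4.2. *Suppose that Assumption 2 and* (6) *hold and that $r_k\to\infty$. There is a constant $\Gamma$, depending only on $b$, $R$ and $\rho$, such that*
$$\limsup_{k\to\infty}C_k(z)\ge1-4e^{-z^2/\Gamma}\qquad\text{for every }z>0.$$

So under these conditions, if Student's statistic has a limiting distribution, that distribution is sub-Gaussian with a constant depending only on $b$, $R$ and $\rho$. For a single i.i.d. sequence, tightness of the statistic implies sub-Gaussian tails [5], and tightness is characterized in [8]. Our proof uses truncation in the manner of that literature, but it assumes no tightness. The control comes from comparing consecutive values of $k$.

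The constants from our proofs are far too weak for calibrating an interval in practice. The results also do not identify the values of $k$ at which coverage is good.

## 5 ANALYSIS OF TWO ELEMENTARY INTEGRANDS

The integrands of Theorem 3.2 are specially constructed. Many randomizations can also be necessary for simple ones.

### 5.1 A Triangle Under Digitally Shifted Sobol' Points

The indicator of a simplex is the example in [15] of a bounded integrand outside BVHK. For $j\ge1$, let $\operatorname{low}(j)$ be the largest power of 2 dividing $j$. Define
$$\mathcal J_k=\{j\ge1:j+\operatorname{low}(j)>2\lceil k/2\rceil\},\qquad \pi_k=\sum_{j\in\mathcal J_k}2^{\lfloor k/2\rfloor-j}.$$

Theorem 5.1. *Let $h(u)=\mathcal I(u_1+u_2\le1)$, and apply a digital shift to the first two coordinates of the Sobol' sequence. For $k\ge1$, the error $Y_k$ takes each of the values $\pm2^{-\lfloor k/2\rfloor-1}$ with probability $\pi_k/2$, and is otherwise zero. The CLT* (1) *holds if and only if $r_k\pi_k\to\infty$. Under Assumption 1, this is equivalent to $c<2/3$.*

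When $k\ge2$ is a power of 2, we have $\pi_k=2m_k^{-1/2}$. For example, $2^{16}$ points return the exact integral with probability $127/128$. When $k+2$ is a power of 2, we have $\pi_k\ge1/2$, so the variance is at least half that of MC. The limit (3) therefore does not exist, and the bounded moment ratio assumed in [15, Corollary 1] fails. For $c>2/3$, the coverage tends to one along $k=2^i$, so here AVCI fails through overcoverage.

Poor accuracy of shifted Sobol' points on a triangle was observed numerically in [4]. The same Pascal-matrix structure underlies the poor point separation proved in [7].

### 5.2 Logarithmically Many Randomizations

The conclusions of [15] mention the goal of allowing allocations as small as $r=\lfloor\ln n\rfloor$. Bounded variation together with $\alpha_*=1$ is not enough for this, even with scrambling.

Proposition 5.2. *Suppose that for each $k$, almost surely, the first $b^k$ points have exactly one first coordinate in each interval $[a/b^k,(a+1)/b^k)$. Let $h(u)=\mathcal I(u_1<\theta)$, and fix an allocation. For almost every $\theta\in(0,1)$, we have $\alpha_*=1$ and the following.*

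*(i) If $\sum_k1/r_k<\infty$, then* (1) *and* (2) *hold.*

*(ii) If $\sum_k1/r_k=\infty$, then $\liminf_kC_k(z)=0$ for every $z>0$.*

Thus $r_k=\Theta(\ln n_k)$ fails for almost every $\theta$, while $r_k=\Theta((\ln n_k)^{1+\epsilon})$ succeeds for almost every $\theta$ when $\epsilon>0$.

## 6 CONCLUSIONS

For the standard shifted sequences, the CLT thresholds of Nakayama and Tuffin are the best obtainable from the integrand class and the exponent $\alpha_*$. They are also the exact thresholds for AVCI. Beyond them, and for critical values above one, coverage can vanish along precisely those sets of levels $k$ that have unbounded gaps.

Theorem 3.2 relies on the grid left by a shift, so it does not determine the thresholds for scrambled nets. Another open problem is to find the best constant in (7) for $z=1.96$. A value near the nominal level, for base 2 and fast convergence, would help explain the experiments in [12].

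## A PROOFS

Let $X_1,\dots,X_r$ be independent copies of $Y_k$, and put $S=\sum_jX_j$ and $V=(\sum_jX_j^2)^{1/2}$. Since $(r-1)\widehat\sigma^2_{m_k,r}=V^2-S^2/r$, the interval contains $\mu$ exactly when
$$S^2\le\frac{rz^2}{r-1+z^2}\,V^2.\tag{8}$$

**Proof of Proposition 3.1.** Condition (4) is Lindeberg's condition, so it gives (1). Let $\xi_j=X_j/(\sqrt{r_k}\sigma_{m_k})$ and fix $t>0$. The sum of the $\xi_j^2$ with $|\xi_j|>t$ has mean tending to 0. The sum of the remaining $\xi_j^2$ has mean tending to 1 and variance at most $t^2$. As $t$ is arbitrary, $\sum_j\xi_j^2\Rightarrow1$. Hence
$$\frac{(r_k-1)\widehat\sigma^2_{m_k,r_k}}{r_k\sigma^2_{m_k}}=\sum_j\xi_j^2-\frac1{r_k}\Big(\sum_j\xi_j\Big)^2\Rightarrow1,$$
and Slutsky's theorem gives (2).

For the second claim, put $\beta=(1-c)/c>\beta_{\mathcal H}$, so that $\sqrt{r_k}\sigma_{m_k}=m_k^{\beta/2-\alpha+o(1)}$. For BVHK, the Koksma–Hlawka inequality gives $|Y_k|\le m_k^{-1+o(1)}$. For $\mathcal L^\infty$, we have $|Y_k|\le2\|h\|_\infty$. In both cases the indicator in (4) is eventually zero. For $\mathcal L^q$, Minkowski's inequality gives $\|Y_k\|_q\le\|h-\mu\|_q$. The expression in (4) is then at most
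$$\frac{\|h-\mu\|_q^q}{t^{q-2}\,r_k^{(q-2)/2}\sigma_{m_k}^q}=m_k^{\alpha q-\beta(q-2)/2+o(1)}\to0.$$
For $\mathcal L^2$ there is no $c<c_{\mathcal H}$. ■

**Proof of Theorem 3.2.** We construct a function of one variable $u$. For such a function, Assumption 3 says that $A_{m_k}$ is obtained from $h(U)$ by averaging over the first $k$ base-$b$ digits of $U$. This averaging is a contraction in $\mathcal L^2$.

*Step 1: building blocks.* Let $f$ be continuous on $[0,1]$ with $f(0)=f(1)=0$. For $0\le j<\ell$, define
$$B_{j,\ell}f(u)=\left[b^{\ell-j}\,\mathcal I(\text{digits }j+1,\dots,\ell\text{ of }u\text{ are all }0)-1\right]f(\langle b^\ell u\rangle).$$
This function is continuous, because the bracket jumps only where the second factor vanishes. For uniform $u$ the two factors are independent, and the bracket has mean zero. Averaging over the first $k$ digits leaves $B_{j,\ell}f$ unchanged if $k\le j$, gives $B_{k,\ell}f$ if $j\le k<\ell$, and gives $0$ if $k\ge\ell$. With TV denoting total variation, and for $1\le q\le\infty$,
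$$\|B_{j,\ell}f\|_q\le b^{\ell-j}\|f\|_q,\qquad\|B_{j,\ell}f\|_1\le2\|f\|_1,\qquad\mathrm{TV}(B_{j,\ell}f)\le2b^\ell\,\mathrm{TV}(f).\tag{9}$$

We use two shapes, for $0<p\le1/4$. Let $f_p$ be the tent of height 1 with base $[0,p]$, and let
$$g_p(w)=\min\{w/p^2,\ 1/w-1\},\qquad g_p(0)=0.$$
Then $\|f_p\|_2^2=p/3$. Also $0\le g_p(w)\le\min\{1/p,1/w\}$, and $g_p(w)=1/w-1$ for $w\ge p$. Both $f_p$ and $pg_p$ are unimodal with values in $[0,1]$, so they have total variation at most 2. Both have $\mathcal L^q$ norm at most $2p^{1/q}$ for $2\le q\le\infty$.

*Step 2: the integrand.* For $\ell\ge1$, put
$$p_\ell=\begin{cases}b^{-\beta_{\mathcal H}\ell}/(4\ell^2),&\mathcal H\ne\mathcal L^2,\\ b^{-\ell^2}/4,&\mathcal H=\mathcal L^2,\end{cases}\qquad\tau_\ell=\ell^{-3}b^{-\alpha\ell},\qquad t_\ell=\tau_\ell\,p_\ell^{-1/2}.$$
As $\beta_{\mathcal H}>0$, every allocation in the theorem satisfies
$$r_k\sum_{\ell>k}p_\ell\to0.\tag{10}$$
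Since $\mathcal K$ has unbounded gaps, we can choose $0=k_0<k_1<\cdots$ with $\mathcal K\cap[k_i-i,k_i]=\emptyset$ for $i\ge1$. Next choose positive numbers $a_1,a_2,\dots$ in turn, so small that
$$a_i\le i^{-1}b^{-(k_i-k_{i-1})}p_{k_i}t_{k_i}\quad(i\ge1),\qquad a_i/p_{k_i}\le2^{-i}a_{i-1}\quad(i\ge2).\tag{11}$$
Define $h=h_1+h_2$, where
$$h_1=\sum_{\ell\ge1}t_\ell\,B_{\ell-1,\ell}f_{p_\ell},\qquad h_2=\sum_{i\ge1}a_i\,B_{k_{i-1},k_i}g_{p_{k_i}}.$$

By (9) and (11), a term of either series with second index $\ell$ has $\mathcal L^q$ norm $O(t_\ell p_\ell^{1/q})$ for $2\le q\le\infty$, and total variation $O(b^\ell t_\ell)$. The relevant bounds are summable:

- In every case, $t_\ell p_\ell^{1/2}=\tau_\ell$.
- For $\mathcal L^q$, $t_\ell p_\ell^{1/q}=\ell^{-3}(4\ell^2)^{1/2-1/q}\le2\ell^{-2}$.
- For $\mathcal L^\infty$, $t_\ell=2\ell^{-2}$.
- For BVHK, $b^\ell t_\ell=2\ell^{-2}$.

The Hardy–Krause variation of a function of $u_1$ alone is its total variation. Hence $h\in\mathcal H$, and $\mu=0$. In the last two cases the series converge uniformly, so $h$ is continuous.

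*Step 3: the variance and part (i).* The $\ell$th term of $h_1$ has conditional mean zero given the digits after position $\ell$, and later terms depend only on those digits. The terms are therefore orthogonal. So the error for $h_1$ at level $k$ has variance
$$\frac{b-1}3\sum_{\ell>k}\tau_\ell^2=\Theta(\tau_k^2).$$
The $j$th term of $h_2$ has $\mathcal L^2$ norm at most $2\tau_{k_j}/j$. For $k_{i-1}\le k<k_i$, the error for $h_2$ thus has $\mathcal L^2$ norm at most $(2/i)\sum_{\ell>k}\tau_\ell=o(\tau_k)$. It follows that $\sigma_{m_k}=\Theta(\tau_k)$, so $\alpha_*=\alpha$.

Call a randomization *ordinary* at level $k$ if $\langle b^\ell U\rangle\ge p_\ell$ for all $\ell>k$. Its error for $h_1$ is then zero. By (10), all $r_k$ randomizations are ordinary with probability tending to one. On that event, $\widehat\mu_{m_k,r_k}$ equals the estimator for $h_2$, whose RMSE is $o(\tau_k/\sqrt{r_k})$. This proves (i).

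*Step 4: part (ii).* Let $k\in\mathcal K$ with $k_{i-1}\le k<k_i$. Write $r=r_k$ and $N=b^{k_i-k}$. Since $N>b^i$, both $r$ and $N$ tend to infinity along $\mathcal K$.

Let $W=\langle b^{k_i}U\rangle$, and let $I$ indicate that digits $k+1,\dots,k_i$ of $U$ are all zero. Then $W$ is uniform, $I$ is Bernoulli with mean $1/N$, and they are independent. For an ordinary randomization,
$$\frac{Y_k}{a_i}=\frac{NI}{W}-\frac1W+\Delta,\qquad\text{where}\quad\Delta=1-NI+\frac1{a_i}\sum_{j>i}a_jB_{k_{j-1},k_j}g_{p_{k_j}}(U).\tag{12}$$
We study the right side without conditioning on being ordinary. By (9) and (11),
$$\mathbb E|\Delta|\le2+\frac2{a_i}\sum_{j>i}\frac{a_j}{p_{k_j}}\le3.$$
So the $r$ copies of $\Delta$ satisfy $\sum_j|\Delta_j|=O_P(r)$, and hence also $\sum_j\Delta_j^2=O_P(r^2)$.

The variable $Z=NI/W$ has density $x^{-2}$ on $(N,\infty)$, and its remaining mass is at 0. For $K\ge1$ and $r$ independent copies $Z_j$,
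$$\mathbb P\Big(\max_jZ_j>Kr\Big)\le\frac1K,\qquad\mathbb E[Z\,\mathcal I(Z\le Kr)]=\ln^+\frac{Kr}N,\qquad\mathbb E[Z^2\,\mathcal I(Z\le Kr)]\le Kr,$$
where $\ln^+x=\max\{0,\ln x\}$. The middle quantity is within $\ln K$ of $\ln^+(r/N)$. Chebyshev's and Markov's inequalities now give, uniformly in $r,N\ge1$,
$$\frac1r\sum_jZ_j=\ln^+\frac rN+O_P(1),\qquad\sum_jZ_j^2=O_P(r^2).$$
The case $N=1$ covers the term $1/W$. With (10) and (12), we obtain
$$\frac{S}{a_ir}=-\ln\min\{r,N\}+O_P(1),\qquad\frac V{a_ir}=O_P(1).$$
By (8), coverage requires $S^2\le2z^2V^2$, and the probability of this tends to zero. This proves (ii).

*Step 5: general $m$.* Let $b^k\le m<b^{k+1}$. By Assumption 3, each of the first $b^{k+1}$ points has a uniform first coordinate $U''$ with $\langle b^{k+1}U''\rangle=\langle b^{k+1}U\rangle$. Therefore $\mathbb E[A_m\mid\langle b^{k+1}U\rangle]=A_{b^{k+1}}$. Also, the first $m$ points split into at most $b-1$ blocks of each size $b^j$, $j\le k$, of the form in Assumption 2. Jensen's and Minkowski's inequalities give
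$$\sigma_{b^{k+1}}\le\sigma_m\le\frac{b-1}m\sum_{j=0}^kb^j\sigma_{b^j}.$$
When $\alpha\le1$, both bounds are $m^{-\alpha+o(1)}$. ■

**Proof of Theorem 4.1.** Put $\zeta=(2z^2/(1+z^2))^{1/2}\in(1,\sqrt2)$ and $\mathcal E=\{|S|\le\zeta V\}$. For $z>1$, the factor in (8) increases with $r$, and it equals $\zeta^2$ at $r=2$. So the hypothesis of (5) gives
$$\epsilon:=\mathbb P(\mathcal E)\le\delta n/n'.$$
We will choose $\eta\in(0,1/4)$ depending only on $z$, and then take $\delta\le\eta^2/4$.

Let $x$ be the lower $\eta$-quantile of $|S|$. It is positive, because $\mathbb P(S=0)\le\epsilon<\eta$. Rescale $h$ so that $x=1$. Then $\mathbb P(|S|<1)\le\eta\le\mathbb P(|S|\le1)$. Outside $\mathcal E$ we have $V<|S|/\zeta$, so
$$\mathbb P(|S|\le1,\ V\le1)\ge\eta/2.\tag{13}$$

*Step 1: large errors are rare.* Let $L=2/(\zeta-1)>1$, and define
$$E_j=\Big\{|S-X_j|\le2,\ \max_{i\ne j}|X_i|\le1\Big\}.$$
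This event is independent of $X_j$ and contains the event in (13). The events $E_j\cap\{|X_j|>L\}$ are disjoint. Each lies in $\mathcal E$, since on it $|S|\le|X_j|+2\le\zeta|X_j|$. Consequently
$$r\,\mathbb P(|X_1|>L)\le2\epsilon/\eta\le(\eta/2)(n/n').\tag{14}$$
Let $\widetilde S=\sum_jX_j\,\mathcal I(|X_j|\le L)$. Then $\mathbb P(\widetilde S\ne S)\le\eta/2$.

*Step 2: the truncated sum has bounded variance.* Let $Q=\sum_j\min\{1,X_j^2\}$. Using (13) and $e^{-y}\le1-y/2$ on $[0,1]$, we get
$$\eta/2\le\mathbb P(Q\le1)\le e\,\mathbb E[e^{-Q}]\le e^{1-\mathbb E[Q]/2}.$$
With $\Lambda=2\ln(2e/\eta)$, it follows that
$$\mathbb E[Q]\le\Lambda,\qquad\mathbb E[Q^2]\le\Lambda+\Lambda^2\le2\Lambda^2,\qquad\operatorname{Var}[\widetilde S]\le L^2\Lambda.\tag{15}$$

*Step 3: the sum nearly always has the same sign.* Let $\kappa=1-1/\zeta<1/2$, and let $\varphi(y)$ be $y/\kappa$ clipped to $[-1,1]$. The event $F=\mathcal E\cup\{|S|<1\}$ has probability at most $2\eta$. Outside $F$, each $S-X_j$ has the sign of $S$ and absolute value at least $\kappa$, so $\varphi(S-X_j)=\varphi(S)$. In all cases,
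$$|\varphi(S)-\varphi(S-X_j)|\le\kappa^{-1}\min\{1,|X_j|\}.$$

The Efron–Stein inequality [2, Theorem 3.1] states that $\operatorname{Var}[T]\le\sum_j\mathbb E[(T-T_j)^2]$ when $T$ is a square-integrable function of independent variables and each $T_j$ is a square-integrable function of all but the $j$th. With Cauchy–Schwarz and (15), it gives
$$4\,\mathbb P(S\ge1)\,\mathbb P(S\le-1)\le\operatorname{Var}[\varphi(S)]\le\kappa^{-2}\,\mathbb E[Q\,\mathcal I(F)]\le2\kappa^{-2}\Lambda\sqrt\eta.$$
Replacing $h$ by $-h$ if necessary, we may assume $\mathbb P(S\ge1)\ge1/4$. Then
$$\mathbb P(\widetilde S<1)\le\omega:=2\eta+2\kappa^{-2}\Lambda\sqrt\eta.$$
Since $\omega\Lambda\to0$ as $\eta\to0$, we now fix $\eta$ so that $2L^2\Lambda\omega\le1/256$. In particular $\omega<1/8$.

*Step 4: the two tails.* Write $y_+=\max\{y,0\}$. If $T'$ is an independent copy of $T$, then $\operatorname{Var}[T]=\mathbb E[(T'-T)_+^2]$. This is at least $\mathbb P(T\ge1)\,\mathbb E[(1-T)_+^2]$, and also at least $\mathbb P(T\le1)\,\mathbb E[(T-1)_+^2]$.

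Apply these bounds to $\widetilde S$, for which $\mathbb P(\widetilde S\ge1)\ge1/2$ and $\mathbb P(\widetilde S\le1)\ge\eta/2$. By (15) and Cauchy–Schwarz,
$$\mathbb E[(1-\widetilde S)_+]\le(2L^2\Lambda\omega)^{1/2}\le\frac1{16},\qquad\mathbb E[(\widetilde S-1)_+^2]\le\frac{2L^2\Lambda}\eta.\tag{16}$$
For $y_0=1+4L\sqrt{\Lambda/\eta}$, we get $\mathbb P(|S|>y_0)\le1/8+\omega+\eta/2<1/2$. Since also $\mathbb P(|S|<1)<1/2$,
$$1\le rM(b^k,r)\le y_0.\tag{17}$$

*Step 5: passing to the larger budget.* Split each of $r'$ randomizations of $b^{k'}$ points into $b^{k'-k}$ blocks of size $b^k$. Let $X_{j,a}$ be the error of block $a$ in randomization $j$. The variable
$$S^*=r\,(\widehat\mu_{b^{k'},r'}-\mu)$$
is the average of $\sum_{j\in J}X_{j,a}$ over all $a$ and all $r$-element sets $J\subset\{1,\dots,r'\}$. By Assumption 2, each of these sums has the distribution of $S$.

Form $\widetilde S^*$ by setting to zero every $X_{j,a}$ with $|X_{j,a}|>L$. There are $rn'/n$ block errors, so (14) gives $\mathbb P(\widetilde S^*\ne S^*)\le\eta/2<1/8$. By convexity and (16), $\mathbb E[(1-\widetilde S^*)_+]\le1/16$, and so $\mathbb P(\widetilde S^*\le1/2)\le1/8$.

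Thus $\mathbb P(S^*>1/2)\ge3/4$, and $rM(b^{k'},r')\ge1/2$. In view of (17), the theorem holds with $\delta=\min\{\eta^2/4,\ 1/(2y_0)\}$. ■

**Proof of Corollary 1.** Suppose that (7) fails. Then there are $k_1<k_2<\cdots$ in $\mathcal K$ with $d\le k_{j+1}-k_j\le d+G$ and
$$C_{k_j}(z)\le\delta(bR)^{-(d+G)}\le\delta\,n_{k_j}/n_{k_{j+1}}.$$
Write $M_j=M(m_{k_j},r_{k_j})$. Theorem 4.1 gives $M_j\ge\delta^{j-1}M_1>0$. On the other hand, the median absolute error is at most $\sqrt2$ times the RMSE, so (6) gives $M_j=O(b^{-\rho dj})$. This contradicts $b^{-\rho d}<\delta$. ■

**Proof of Corollary 2.** Theorem 3.2 gives sufficiency. If $c<c_{\mathcal H}$, Proposition 3.1 excludes vanishing coverage. If the gaps are bounded, Corollary 1 excludes it, because Assumption 1 implies (6). ■

**Proof of Theorem 4.2.** Choose $\theta\in(0,1)$ with $(1-\theta)/(1+\theta)>b^{-\rho}$. Put
$$\kappa=\frac{(b+1)R}\theta,\qquad\lambda=\frac{z^2}{4(\kappa+2)^2}.$$
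If $r_k\mathbb P(Y_k\ne0)>\lambda$, then by continuity there is an $x_k>0$ with $r_k\,\mathbb E[\min\{1,Y_k^2/x_k^2\}]=\lambda$. In that case, let $Z_k$ be $Y_k$ clipped to $[-x_k,x_k]$, and let $\nu_k=\mathbb E[Z_k]$. Then $\mathbb P(Z_k\ne Y_k)\le\lambda/r_k$. Since $\mathbb E[Y_k]=0$, Cauchy–Schwarz and (6) give
$$|\nu_k|\le\sigma_{m_k}\sqrt{\lambda/r_k}=O(b^{-\rho k}).\tag{18}$$
Call $k$ *bad* if $r_k\mathbb P(Y_k\ne0)>\lambda$ and $|\nu_k|>\kappa\lambda x_k/r_k$. Call it *good* otherwise.

Suppose that $k$ and $k+1$ are both bad. By Assumption 2, $Y_{k+1}$ is an average of $b$ variables distributed as $Y_k$. Clipping each of them at $\pm x_k$ gives an average that has mean $\nu_k$ and is bounded by $x_k$. This average equals $Z_{k+1}$ outside an event of probability at most $(b+1)\lambda/r_k$. Therefore
$$|\nu_k-\nu_{k+1}|\le\frac{(b+1)\lambda}{r_k}(x_k+x_{k+1})\le\theta\,(|\nu_k|+|\nu_{k+1}|).$$
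Hence $|\nu_{k+1}|\ge\frac{1-\theta}{1+\theta}|\nu_k|>0$. By (18), this cannot hold for all large $k$, so infinitely many $k$ are good.

Take a good $k$ with $r_k\mathbb P(Y_k\ne0)>\lambda$. Let $Z_{k,j}$ be the clipped version of $X_j$, and let $N$ count the $j$ with $|X_j|>x_k$. The Chernoff and Bernstein inequalities give
$$\mathbb P(N>2\lambda)\le e^{-\lambda/3},\qquad\mathbb P\Big(\sum_jZ_{k,j}^2<\lambda x_k^2/2\Big)\le e^{-\lambda/8},$$
$$\mathbb P\Big(\Big|\sum_jZ_{k,j}-r_k\nu_k\Big|>\lambda x_k\Big)\le2e^{-3\lambda/10}.$$
In the last bound, the centered summands are at most $2x_k$ in absolute value and have total variance at most $\lambda x_k^2$. So with probability at least $1-4e^{-\lambda/8}$, we have $V\ge x_k\sqrt{\lambda/2}$ and
$$|S|\le(\kappa+1)\lambda x_k+\sqrt N\,V\le(\kappa+2)\sqrt{2\lambda}\,V=zV/\sqrt2.$$
If instead $r_k\mathbb P(Y_k\ne0)\le\lambda$, let $N$ count the nonzero $X_j$. Then $|S|\le\sqrt N\,V$ gives $|S|\le zV/\sqrt2$ with probability at least $1-e^{-\lambda/3}$.

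Once $r_k\ge z^2$, the inequality $|S|\le zV/\sqrt2$ implies (8). The theorem follows with $\Gamma=32(\kappa+2)^2$. ■

**Proof of Theorem 5.1.** Put $l=\lceil k/2\rceil$ and $l'=\lfloor k/2\rfloor$. The first two Sobol' generating matrices are the identity and Pascal's matrix modulo 2. So the $2^k$ points can be indexed by the polynomials $f\in\mathbb F_2[t]$ of degree below $k$. The $j$th digits of the two shifted coordinates are
$$[t^{j-1}]f(t)+d_j\qquad\text{and}\qquad[t^{j-1}]f(t+1)+d_j'.$$
Here $[t^i]$ extracts a coefficient, and the $d_j,d_j'$ are independent fair bits.

Let $J$ be the first position at which the two digits agree. Almost surely, $J$ is finite, and $h=1$ exactly when both digits there are 0. Thus
$$2h-1=(-1)^{d_J+[t^{J-1}]f}.\tag{19}$$

Let $w=t^2+t$. Each $f$ has a unique representation $P(w)+tQ(w)$ with $\deg P<l$ and $\deg Q<l'$. Since $w$ is invariant under $t\mapsto t+1$, we have $f(t)+f(t+1)=Q(w)$. So $J$ depends only on $Q$ and on the bits $e_j=d_j+d_j'$. For fixed $Q$, the sum of (19) over the $2^l$ choices of $P$ is $\pm2^l$ if
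$$[t^{J-1}]w^a=0\quad\text{for all }0\le a<l,\tag{20}$$
and it is zero otherwise.

Let $a(j)$ be the least $a$ with $[t^{j-1}]w^a=1$. For odd $j$, comparing degrees gives $a(j)=(j-1)/2$. For even indices, note that $w^{2a}=w(t^2)^a$ contains only even powers of $t$, while $[t^{2j-1}]w^{2a+1}=[t^{j-1}]w^a$. This gives $a(2j)=2a(j)+1$. By induction,
$$a(j)=\frac{j+\operatorname{low}(j)}2-1.$$
Hence (20) is equivalent to $J\in\mathcal J_k$, and this forces $J>l\ge l'$.

Since $w^a=t^a+(\text{higher powers})$, the map from $Q$ to the first $l'$ coefficients of $Q(w)$ is a bijection. So exactly one $Q$ has $J>l'$, and it is determined by $e_1,\dots,e_{l'}$. For this $Q$, we have $\mathbb P(J=j)=2^{l'-j}$ for $j>l'$. The sum of (19) over all points is therefore $\pm2^l$ with probability $\pi_k$, and zero otherwise. Its sign is fair, because $(d_j)$ is independent of $(e_j)$. Dividing by $2^{k+1}$ gives the distribution of $Y_k$.

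If $r_k\pi_k\to\infty$, then (4) holds, and so does (1). Otherwise, along a subsequence, the left side of (1) lies in a lattice whose spacing $(r_k\pi_k)^{-1/2}$ is bounded away from zero, and (1) fails.

Finally, let $j_0$ be the power of 2 in $(l,2l]$. It belongs to $\mathcal J_k$, and it is the least element, because $j<j_0$ implies $j+\operatorname{low}(j)\le j_0$. So $\pi_k\ge2^{l'-j_0}\ge m_k^{-1/2}/4$ for all $k$. When $k\ge2$ is a power of 2, $\mathcal J_k=\{k,k+1,\dots\}$ and $\pi_k=2m_k^{-1/2}$. Under Assumption 1, therefore, $r_k\pi_k\to\infty$ exactly when $(1-c)/c>1/2$, that is, when $c<2/3$. ■

**Proof of Proposition 5.2.** Put $p_k=\langle b^k\theta\rangle$. By stratification and unbiasedness, $b^kA_{m_k}-\lfloor b^k\theta\rfloor$ is Bernoulli with mean $p_k$. So $\sigma^2_{m_k}=p_k(1-p_k)/m_k^2$.

For uniform $\theta$, each $p_k$ is uniform. If $\sum_k\epsilon_k<\infty$, the Borel–Cantelli lemma shows that for almost every $\theta$, we have $\min\{p_k,1-p_k\}\ge\epsilon_k$ for all large $k$. Taking $\epsilon_k=k^{-2}$ gives $\alpha_*=1$. In case (i), choose summable $\epsilon_k$ with $r_k\epsilon_k\to\infty$. Then $r_kp_k(1-p_k)\to\infty$, so (4) holds and Proposition 3.1 applies.

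In case (ii), choose $\epsilon_k\in(0,1)$ with $r_k\epsilon_k\to0$ and $\sum_k\epsilon_k=\infty$. Philipp [20] proves that if intervals $I_k\subset[0,1]$ have infinite total length, then for almost every $\theta$, we have $\langle b^k\theta\rangle\in I_k$ infinitely often. So for almost every $\theta$, $0<p_k<\epsilon_k$ infinitely often. At such $k$, all $r_k$ Bernoulli variables vanish with probability at least $1-r_k\epsilon_k$. The interval is then a single point different from $\theta$. ■
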